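\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{An Exact Criterion for Robust Asynchronous Leader-Driven Consensus in Reciprocal Signed Networks With Continuous Monotone Trust/Distrust Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a signed social network, trust tends to weaken and distrust tends to harden as two opinions move apart. For an asynchronous DeGroot-style model with such weights, Shi \emph{et al.} gave a sufficient condition for the followers to adopt the opinion of a leader. It forces distrust to be exponentially small in the network depth times the longest wait between updates. This paper gives a necessary and sufficient condition when the weight functions are continuous and are reciprocal inside each strongly connected group of followers. As in the earlier work, the waits are bounded and the net weight of each follower stays above a positive constant. Given lower bounds on trust and upper bounds on distrust that are themselves reciprocal, all such functions yield consensus under all schedules if and only if one constant matrix has spectral radius less than one. The same threshold separates consensus from divergence for each individual choice of functions, provided that every follower's self-confidence exceeds its limiting ratio of distrust to trust. For arbitrary signed digraphs we prove a sufficient condition that contains the earlier one, after a necessary correction of one of its constants. Examples show that reciprocity, monotonicity and continuity cannot be dropped from the exact criterion.
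\end{abstract}

\section{Introduction}\label{section:1}

The members of a social network revise their opinions by listening to one another. In the DeGroot model \cite{DeGroot}, a revision is a weighted average, and an opinion leader who never changes position eventually wins over everyone within reach. Distrust complicates this picture. An agent may be attracted to the opposite of a distrusted opinion, as in the Altafini model \cite{Altafini}, or may be pushed away from that opinion \cite{SAB}. In the second case the update is no longer a convex combination, and opinions can diverge. The basic question is how much distrust a leader can overcome.

Shi, Cheng, Shao, Wang and Sheng \cite{Source} studied this question in a nonlinear model. Trust decreases and distrust increases with the opinion difference, and each agent updates at times of its own choosing, at most $h$ steps apart. Their consensus theorem \cite[Theorem~3]{Source} requires a spanning tree of trust edges, rooted at the leader and of depth $p$, together with
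\begin{equation}\label{eq:old}
l^{ph}-\sigma^{ph}<1 .
\end{equation}
Here $l\geq1$ bounds the absolute row sums of the update matrices, and $\sigma<1$ serves as a lower bound for their diagonal and tree entries. The proof takes absolute values and estimates products of super-stochastic matrices \cite{Super}. It discards the signs, does not use the monotonicity of the weights, and tolerates only distrust that is exponentially small in $ph$.

Sharp results are available for linear models. On undirected graphs with constant weights and synchronous updates, a critical repulsion strength separates consensus from divergence \cite[Theorem~2]{SAB}, and definiteness of the signed Laplacian is described by effective resistances \cite{Zelazo,ChenSpectral}. The closest linear precedent for our result comes from the theory of desynchronized systems. There, a constant symmetric iteration matrix is stable under all delay-free schedules exactly when its spectral radius is less than one \cite{Kleptsyn,Survey}. Nearly symmetric matrices were treated in \cite{Kozyakin91}, while no algebraic criterion exists for general matrices \cite{Kozyakin90}.

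For varying weights, Fontan \emph{et al.} \cite{Fontan} obtained consensus of switching signed networks from normality or from a common Lyapunov function, and Chen \emph{et al.} \cite{ChenNonlinear} used passivity to study nonlinear signed couplings in continuous time. These results do not settle the model of \cite{Source}, in which both the normalization and the set of active agents change at every step. In fact, the model can reach consensus under every bounded schedule although its update matrices have unbounded products (Remark~\ref{remark:products}).

This paper exploits the monotonicity of the trust/distrust levels. Throughout, as in \cite{Source}, the net weight of each follower is bounded below by a positive constant. The contributions are the following.
\begin{enumerate}
\item[I)] We give an exact criterion for continuous weight functions that are reciprocal inside each strongly connected group of followers. The edges from the leader and between different groups are arbitrary. All such functions within prescribed reciprocal bounds yield consensus under all bounded schedules if and only if the update matrix with least trust and greatest distrust has spectral radius less than one (Theorem~\ref{theorem:exact}). The criterion does not involve $h$ or the upper bounds on trust. If self-confidence exceeds the limiting ratio of distrust to trust, the threshold is also sharp for every individual model and every bounded schedule (Theorem~\ref{theorem:div}).

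\item[II)] We prove a sufficient condition for arbitrary signed digraphs (Theorem~\ref{theorem:general}). It extends the spectral test to continuous weights whose departure from reciprocity is at most of order $1/h$. It also contains \cite[Theorem~3]{Source} when $\sigma$ has the meaning used in the proof of that theorem (Corollary~\ref{corollary:old}). With the formula printed there for $\sigma$, that theorem fails (Remark~\ref{remark:sigma}).

\item[III)] For a chain of $n$ agents we compute the critical distrust level, which exceeds $1/4$ for all $n\geq5$ and all $h$. On the same chain, condition (\ref{eq:old}) allows less than $2^{-(n-1)h}$, and any uniform contraction estimate for the absolute values of the update matrices allows only $O(n^{-2})$.
\end{enumerate}

The proofs use an energy that lies below its tangent quadratics. This device is familiar from half-quadratic minimization \cite{Geman}, mean shift \cite{Comaniciu} and bounded-confidence dynamics \cite{Roozbehani}, where the weights are nonnegative. Two observations make it decisive here. First, decreasing trust and increasing distrust both mean that the \emph{signed} weight decreases. Second, the matrix that governs overshooting is monotone in the signed weights, just as the Laplacian is, so a single extreme choice of weights controls both.

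Section~\ref{section:2} collects notation and lemmas, and Section~\ref{section:3} states the model. Consensus is treated in Section~\ref{section:4} and divergence in Section~\ref{section:5}. Section~\ref{section:6} contains the examples, and Section~\ref{section:7} concludes.

\section{Preliminaries}\label{section:2}

\subsection{Matrix notations}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a square matrix $A$, $\rho(A)$ is the spectral radius, $|A|$ is the matrix of absolute values, and $A_C$ is the principal submatrix on an index set $C$. For symmetric matrices, $\lambda_{\min}$ is the least eigenvalue, and $\succeq$ and $\succ$ denote the semidefinite and definite orders.

\subsection{Signed social network}

The network has followers $v_1,\ldots,v_{n-1}$ and a leader $v_n$, and we identify agents with their indices. Follower $i$ has a self-confidence level $\theta_i\in[0,1)$ and listens to a set $\mathscr{N}_i$ of other agents. We put $a_{ij}=1$ if $i$ trusts $j\in\mathscr{N}_i$, $a_{ij}=-1$ if $i$ distrusts $j\in\mathscr{N}_i$, and $a_{ij}=0$ if $j\notin\mathscr{N}_i$. The leader listens to nobody.

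A \emph{community} is a strongly connected component of the digraph induced by the followers. It may consist of one follower. We order the communities so that each listens only to itself, to earlier communities and to the leader.

\subsection{Asynchronous interaction}

A \emph{schedule} specifies which followers are active at each time $t=0,1,\ldots$. It is \emph{$h$-bounded} if every follower is active at least once in any $h$ consecutive times, and \emph{bounded} if it is $h$-bounded for some $h$. The schedules of \cite{Source} are $h$-bounded. The case $h=1$ is the synchronous schedule.

\subsection{Supporting definitions and lemmas}

\begin{definition}\label{definition:matrices}
A \emph{weight array} is a real $(n-1)\times n$ matrix $c=[c_{ij}]$ with $c_{ij}=0$ for $j\notin\mathscr{N}_i$. If its row sums are positive, its \emph{update matrix} $\Phi(c)$, of order $n-1$, is given by
\[
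[\Phi(c)]_{ii}=\theta_i,\qquad [\Phi(c)]_{ij}=\frac{(1-\theta_i)c_{ij}}{\sum_{k=1}^n c_{ik}}\quad(j\neq i).
\]
For a set $C$ of followers, define symmetric matrices on $\mathbb{R}^C$ by
\begin{align*}
M(c)&=\mathrm{diag}\Big\{\frac{1}{1-\theta_i}\sum_{j=1}^n c_{ij}\Big\}_{i\in C},\\
\xi^TS(c)\xi&=\frac12\sum_{i,j\in C}c_{ij}(\xi_i-\xi_j)^2+\sum_{i\in C,\,j\notin C}c_{ij}\xi_i^2,\\
K(c)&=2M(c)-S(c).
\end{align*}
Sums over $j\notin C$ always include the leader.
\end{definition}

The matrix $\Phi(c)$ is block triangular with respect to the communities. Hence $\rho(\Phi(c))$ is the largest of the numbers $\rho(\Phi_C(c))$ over the communities $C$.

\begin{lemma}\label{lemma:monotone}
Let $c,c'$ be weight arrays such that $e=c-c'$ has nonnegative entries. Then
\[
S(c)\succeq S(c'),\qquad K(c)\succeq K(c')-\Big(\max_{i\in C}\sum_{j\in C}|e_{ij}-e_{ji}|\Big)I .
\]
\end{lemma}

\begin{IEEEproof}
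Both $S$ and $K$ are linear in the array, and clearly $S(e)\succeq0$. Since $1/(1-\theta_i)\geq1$ and $(\xi_i-\xi_j)^2\leq2\xi_i^2+2\xi_j^2$,
\[
\xi^TK(e)\xi\geq\sum_{i,j\in C}e_{ij}\big(2\xi_i^2-\xi_i^2-\xi_j^2\big)+\sum_{i\in C,\,j\notin C}e_{ij}\xi_i^2
\geq\sum_{i\in C}\xi_i^2\sum_{j\in C}(e_{ij}-e_{ji}),
\]
which gives the second claim.
\end{IEEEproof}

\begin{lemma}\label{lemma:spectrum}
Let $c$ have positive row sums, with $c_{ij}=c_{ji}$ for $i,j\in C$. Then the eigenvalues of $\Phi_C(c)$ are real, and the following hold.
\begin{enumerate}
\item[(a)] They are all less than $1$ if and only if $S(c)\succ0$. One of them exceeds $1$ if and only if $S(c)$ has a negative eigenvalue.
\item[(b)] They are all greater than $-1$ if and only if $K(c)\succ0$.
\item[(c)] Let $c_i^{\pm}=\sum_j\max\{\pm c_{ij},0\}$. If $\theta_ic_i^+>c_i^-$ for all $i\in C$, then $K(c)\succ0$.
\end{enumerate}
\end{lemma}

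\begin{IEEEproof}
Symmetry gives $\Phi_C=I-M^{-1}S$. Thus
\[
M^{1/2}\Phi_CM^{-1/2}=I-M^{-1/2}SM^{-1/2}=M^{-1/2}KM^{-1/2}-I
\]
is symmetric, and (a) and (b) follow. The hypothesis of (c) says that $M_{ii}=(c_i^+-c_i^-)/(1-\theta_i)>c_i^+$. Dropping the negative terms of $\xi^TS\xi$, we obtain $\xi^TS\xi\leq2\sum_{i\in C}c_i^+\xi_i^2<2\xi^TM\xi$ for $\xi\neq0$.
\end{IEEEproof}

\begin{lemma}\label{lemma:scalar}
Let $w:[0,\infty)\to\mathbb{R}$ be bounded and nonincreasing, and let $\Psi(s)=\int_0^s r\,w(r)\,dr$.
\begin{enumerate}
\item[(a)] For all $s,s'\geq0$, $\Psi(s')-\Psi(s)\leq\frac12w(s)(s'^2-s^2)$. In particular, $\frac12w(s)s^2\leq\Psi(s)\leq\frac12w(0)s^2$.
\item[(b)] If $w$ is continuous, then for every $\varepsilon>0$ there is $L_\varepsilon$ such that
\[
\big|r\,w(|r|)-r'w(|r'|)\big|\leq\varepsilon|r|+L_\varepsilon|r-r'|\qquad\text{for all }r,r'\in\mathbb{R}.
\]
\end{enumerate}
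\end{lemma}

\begin{IEEEproof}
(a) We have $\int_s^{s'}r\,(w(r)-w(s))\,dr\leq0$ both for $s'\geq s$ and for $s'\leq s$.

(b) The function $\tau\mapsto w(e^\tau)$ is continuous with finite limits at $\pm\infty$, so it is uniformly continuous. Hence there is $\delta\in(0,1)$ such that $|w(|r|)-w(|r'|)|\leq\varepsilon$ whenever $|r-r'|\leq\delta|r|$. With $\overline w=\sup|w|$, the left side of the claim is at most $|r|\,|w(|r|)-w(|r'|)|+\overline w|r-r'|$. The first term is at most $\varepsilon|r|$ if $|r-r'|\leq\delta|r|$, and at most $2\overline w|r-r'|/\delta$ otherwise. So $L_\varepsilon=\overline w(1+2/\delta)$ works.
\end{IEEEproof}

\section{Model formulation}\label{section:3}

Agent $i$ holds an opinion $x_i[t]\in\mathbb{R}$. Its trust or distrust level toward $j\in\mathscr{N}_i$ is a positive function $f_{ij}$ of their opinion difference. Define the \emph{signed weight function} $w_{ij}=a_{ij}f_{ij}$, with $w_{ij}=0$ for $j\notin\mathscr{N}_i$. Under the DeGroot-style rule of \cite{Source}, a follower that is active at time $t$ sets
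\begin{equation}\label{eq:model}
x_i[t+1]=\theta_ix_i[t]+(1-\theta_i)\frac{\sum_j w_{ij}(|x_i[t]-x_j[t]|)\,x_j[t]}{\sum_j w_{ij}(|x_i[t]-x_j[t]|)} .
\end{equation}
The other followers and the leader keep their opinions. Two assumptions are in force unless stated otherwise.

\begin{assumption}\label{assumption:1}
Trust levels are bounded and nonincreasing, and distrust levels are bounded and nondecreasing. Equivalently, every $w_{ij}$ is bounded and nonincreasing.
\end{assumption}

\begin{assumption}\label{assumption:2}
The limits $w^\infty_{ij}=\lim_{s\to\infty}w_{ij}(s)$ satisfy $\sum_jw^\infty_{ij}>0$ for every follower $i$.
\end{assumption}

Both follow from the hypotheses of \cite[Theorem~3]{Source}. The second keeps the denominator in (\ref{eq:model}) away from zero. We write $\Phi^\infty$, $S^\infty$ and $K^\infty$ for the matrices of the array $w^\infty$. The limiting total trust and distrust of follower $i$ are $d_i^{\pm}=\sum_j\max\{\pm w_{ij}^\infty,0\}$.

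Let $y_i=x_i-x_n$, so that $y_n=0$, and let $y=[y_1,\ldots,y_{n-1}]^T$. Denote by $w[y]$ the array with entries $w_{ij}[y]=w_{ij}(|y_i-y_j|)$. For an active follower, (\ref{eq:model}) becomes
\begin{equation}\label{eq:error}
y_i[t+1]=\big[\Phi(w[y[t]])\,y[t]\big]_i=y_i[t]-\frac{F_i(y[t])}{m_i(y[t])},
\end{equation}
where
\[
F_i(y)=\sum_{j=1}^n w_{ij}[y](y_i-y_j),\qquad m_i(y)=\frac{1}{1-\theta_i}\sum_{j=1}^n w_{ij}[y].
\]

\begin{definition}
The model \emph{reaches consensus} under a schedule if $y[t]\to0$ for every initial state. It reaches \emph{exponential consensus for the bound $h$} if there are $b>0$ and $q\in(0,1)$ such that $\|y[t]\|\leq bq^t\|y[0]\|$ for all $t$, all initial states and all $h$-bounded schedules.
\end{definition}

\begin{definition}\label{definition:reciprocal}
The weight functions are \emph{reciprocal}, with multipliers $\pi_1,\ldots,\pi_{n-1}>0$, if $\pi_iw_{ij}=\pi_jw_{ji}$ whenever $i$ and $j$ lie in the same community. The same term applies to weight arrays.
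\end{definition}

\begin{remark}\label{remark:scaling}
Multiplying all weights of follower $i$ by $\pi_i>0$ changes neither (\ref{eq:model}) nor $\Phi$. In proofs about reciprocal weights we may therefore take $\pi_i=1$. Reciprocity holds, for example, if the relations among followers are mutual and are measured by one common trust function and one common distrust function. It also holds on every acyclic digraph. It places no restriction on edges from the leader or between communities.
\end{remark}

\section{Discussion on opinion consensus}\label{section:4}

We examine one community $C$ at a time. Let $u=[y_i]_{i\in C}$, and let $z$ collect the errors of the followers in earlier communities (with $\|z\|=0$ if there are none). The rows of $w[y]$ indexed by $C$ and the vector $[F_i(y)]_{i\in C}$ depend only on $(u,z)$, and we write them as $w[u,z]$ and $F(u,z)$. Set
\begin{gather*}
\mu=\min\{\lambda_{\min}(S^\infty),\lambda_{\min}(K^\infty)\},\qquad B=\max_{i\in C}m_i(0),\\
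\nu=\max_{i\in C}\sum_{j\in C}\sup_{s\geq0}|w_{ij}(s)-w_{ji}(s)| .
\end{gather*}
Thus $\mu$ is a spectral margin, $\nu$ measures the lack of symmetry, and $0<m_i(y)\leq B$ for $i\in C$. Since $w[y]\geq w^\infty$ entrywise, Lemma~\ref{lemma:monotone} gives
\begin{equation}\label{eq:SK}
S(w[u,z])\succeq S^\infty,\qquad K(w[u,z])\succeq K^\infty-2\nu I .
\end{equation}
With $\Psi_{ij}(s)=\int_0^s r\,w_{ij}(r)\,dr$, define the energy
\[
V(u,z)=\frac12\sum_{i,j\in C}\Psi_{ij}(|y_i-y_j|)+\sum_{i\in C,\,j\notin C}\Psi_{ij}(|y_i-y_j|),\qquad V_0(u)=V(u,0).
\]

\begin{lemma}\label{lemma:energy}
For all $u$,
\begin{gather}
\tfrac12u^TS(w[u,0])u\leq V_0(u)\leq\tfrac12u^TS(w[0,0])u,\label{eq:sandwich}\\
\big\|F(u,0)-S(w[u,0])u\big\|\leq\nu\|u\| .\label{eq:force}
\end{gather}
If one step of the model, with any set of active followers, starts at $(u,z)$ and changes $u$ to $u+\Delta$, then
\begin{equation}\label{eq:descent}
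V(u+\Delta,z)-V(u,z)\leq-\tfrac12\Delta^T(K^\infty-2\nu I)\Delta+\nu\|u\|\,\|\Delta\| .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Inequality (\ref{eq:sandwich}) follows termwise from Lemma~\ref{lemma:scalar}(a). Let $c=w[u,z]$ and, for $i\in C$,
\[
g_i=\sum_{j\in C}\frac{c_{ij}+c_{ji}}{2}(y_i-y_j)+\sum_{j\notin C}c_{ij}(y_i-y_j).
\]
Then $F(u,z)-g=Eu$, where $[E\xi]_i=\frac12\sum_{j\in C}(c_{ij}-c_{ji})(\xi_i-\xi_j)$. All absolute row and column sums of $E$ are at most $\nu$, so $\|E\|\leq\nu$. For $z=0$ we have $g=S(c)u$, which proves (\ref{eq:force}).

Applying Lemma~\ref{lemma:scalar}(a) to each term of $V$ and expanding the squares gives
\[
V(u+\Delta,z)-V(u,z)\leq g^T\Delta+\tfrac12\Delta^TS(c)\Delta .
\]
By (\ref{eq:error}), each $i\in C$ has $\Delta_i=0$ or $F_i=-m_i\Delta_i$. Hence $F(u,z)^T\Delta=-\Delta^TM(c)\Delta$, and the right side above equals $-\frac12\Delta^TK(c)\Delta-\Delta^TEu$. Now (\ref{eq:SK}) yields (\ref{eq:descent}).
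\end{IEEEproof}

One more constant is needed. Suppose that $\mu>0$ and that the functions $w_{ij}$, $i\in C$, are continuous. Apply Lemma~\ref{lemma:scalar}(b) to each term of $F_i$, with $\varepsilon=\mu/(8n\sqrt{|C|})$. This produces $\Lambda\geq0$ such that
\begin{equation}\label{eq:Lambda}
\sqrt{|C|}\;\big|F_i(u,0)-F_i(u',z)\big|\leq\frac{\mu}{4}\|u\|+\Lambda\big(\|u-u'\|+\|z\|\big)
\end{equation}
for all $i\in C$ and all $u,u',z$. If $s\mapsto s\,w_{ij}(s)$ has Lipschitz constant $L_{ij}$, one may take $\Lambda=2\sqrt{|C|}\max_{i\in C}\sum_jL_{ij}$.

\begin{theorem}\label{theorem:general}
Consider model (\ref{eq:model}) on an arbitrary signed digraph under Assumptions~\ref{assumption:1} and~\ref{assumption:2}, and fix $h\geq1$. Exponential consensus for the bound $h$ is reached if every community $C$ satisfies at least one of the following conditions, possibly after the rescaling of Remark~\ref{remark:scaling}.
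\begin{enumerate}
\item[(S)] The functions $w_{ij}$, $i\in C$, are continuous, $\mu>0$, and for some $\Lambda\geq0$ satisfying (\ref{eq:Lambda}),
\begin{equation}\label{eq:new}
12\,h\,\nu\,(B+\Lambda)<\mu^2 .
\end{equation}
\item[(D)] There are $\gamma\in(0,1)$ and a positive vector $\xi\in\mathbb{R}^C$ such that $|\Phi_C(w[y])|\,\xi\leq\gamma\xi$ entrywise for all $y$.
\end{enumerate}
\end{theorem}

Condition (S) is the new part, and for $\nu=0$ inequality (\ref{eq:new}) holds for every $h$. Condition (D) is the classical weighted maximum norm test for asynchronous iterations \cite{Chazan,Bertsekas}. It is included to cover the remaining cases of \cite{Source}.

\begin{IEEEproof}
Fix an $h$-bounded schedule, a community $C$ and a window $J=\{t_0,\ldots,t_0+h-1\}$. Write
\[
u=u[t_0],\qquad \Delta[t]=u[t+1]-u[t],\qquad D=\sum_{t\in J}\|\Delta[t]\|,\qquad Z=\max_{t\in J}\|z[t]\| .
\]
The constants $b_1,b_2,\ldots$ below depend only on the model and on $h$. We shall find $q<1$ and a function $N$, bounded above and below by positive multiples of $\|\cdot\|$, such that
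\begin{equation}\label{eq:goal}
N(u[t_0+h])\leq qN(u[t_0])+b_1Z .
\end{equation}

\emph{Part I: under (S), a large error forces a large movement.}
Since $S^\infty+K^\infty=2M(w^\infty)\preceq2BI$, we have $\mu\leq B$. Thus (\ref{eq:new}) implies $\nu<\mu/4$. By (\ref{eq:SK}), $K(w[0,0])\succeq0$, so $S(w[0,0])\preceq2BI$. From (\ref{eq:SK}), (\ref{eq:sandwich}) and (\ref{eq:force}) we get
\begin{equation}\label{eq:coercive}
\frac{\mu}{2}\|u\|^2\leq V_0(u)\leq B\|u\|^2,\qquad \|F(u,0)\|\geq\frac{3\mu}{4}\|u\| .
\end{equation}
For each $i\in C$ choose a time $t_i\in J$ at which $i$ is active. Then $|F_i(u[t_i],z[t_i])|\leq B|\Delta_i[t_i]|$ and $\|u-u[t_i]\|\leq D$. Moreover $\sum_{i\in C}\Delta_i[t_i]^2\leq\sum_{t\in J}\|\Delta[t]\|^2\leq D^2$. Hence (\ref{eq:Lambda}) gives
\[
\|F(u,0)\|\leq BD+\frac{\mu}{4}\|u\|+\Lambda(D+Z).
\]
Comparison with (\ref{eq:coercive}) shows that $\|u\|\leq2(B+\Lambda)(D+Z)/\mu$. Using $\mu\leq B$ again,
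\begin{equation}\label{eq:movement}
\|u\|+D\leq\Gamma(D+Z),\qquad\text{where }\Gamma=\frac{3(B+\Lambda)}{\mu}.
\end{equation}

\emph{Part II: under (S), movement lowers the energy.}
The weights are bounded, so $|V(u',z)-V_0(u')|\leq b_2\|z\|(\|u'\|+\|z\|)$ for all $u',z$. Also $K^\infty-2\nu I\succeq\frac{\mu}{2}I$, and $\|u[t]\|\leq\|u\|+D$ for $t_0\leq t\leq t_0+h$. In (\ref{eq:descent}) replace $V$ by $V_0$ at the cost just stated, sum over $t\in J$, and use $\sum_{t\in J}\|\Delta[t]\|^2\geq D^2/h$. Together with (\ref{eq:movement}), this yields
\begin{align*}
V_0(u[t_0+h])-V_0(u)&\leq-\frac{\mu}{4h}D^2+\nu(\|u\|+D)D+2hb_2Z(\|u\|+D+Z)\\
&\leq-\eta D^2+b_3Z(D+Z),
\end{align*}
where $\eta=\mu/(4h)-\nu\Gamma$. Condition (\ref{eq:new}) says exactly that $\eta>0$. Next, $b_3ZD\leq\frac{\eta}{2}D^2+\frac{b_3^2}{2\eta}Z^2$, while (\ref{eq:coercive}) and (\ref{eq:movement}) give $V_0(u)\leq2B\Gamma^2(D^2+Z^2)$. Therefore
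\begin{equation}\label{eq:rate}
V_0(u[t_0+h])\leq\Big(1-\frac{\eta}{4B\Gamma^2}\Big)V_0(u[t_0])+b_4Z^2 .
\end{equation}
The factor in parentheses lies in $(0,1)$. So (\ref{eq:goal}) holds with $N=\sqrt{V_0}$.

\emph{Part III: condition (D).}
Let $N(u)=\max_{i\in C}|u_i|/\xi_i$. If $i$ is active at $t\in J$, then $|u_i[t+1]|/\xi_i\leq\gamma N(u[t])+b_5Z$ by (\ref{eq:error}). It follows that $N(u[t])\leq N(u[t_0])+hb_5Z$ on $J$. Each entry of $u[t_0+h]$ is the result of that follower's last update in $J$. Hence $N(u[t_0+h])\leq\gamma N(u[t_0])+(h+1)b_5Z$, which is (\ref{eq:goal}).

\emph{Part IV: induction over the communities.}
The update matrices are uniformly bounded, so $\|y[t]\|\leq b_6\|y[0]\|$ for $t<h$. Suppose that $\|z[t]\|\leq b_7q_1^t\|y[0]\|$ for some $q_1<1$. This is trivially true for the first community. Iterating (\ref{eq:goal}) along each residue class of $t_0$ modulo $h$ gives $\|u[t]\|\leq b_8q_2^t\|y[0]\|$ for any fixed $q_2$ with $\max\{q_1,q^{1/h}\}<q_2<1$. The hypothesis therefore passes to the next community, and the theorem follows.
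\end{IEEEproof}

\begin{remark}
Suppose that the followers form one community satisfying (S) with $\nu=0$. Then the waits need not be bounded. Indeed, $V_0$ never increases, and by (\ref{eq:rate}) a window of length $h_k$ in which everyone is active multiplies $V_0$ by at most $1-\mu/(16h_kB\Gamma^2)$. Consensus follows whenever time splits into such windows with $\sum_k1/h_k=\infty$. This is the quasi-cyclic condition used for relaxation methods in \cite{Tseng}.
\end{remark}

We next check that Theorem~\ref{theorem:general} covers the earlier condition. Note that (\ref{eq:old}) implies $l^p-\sigma^p<1$.

\begin{corollary}\label{corollary:old}
Suppose that the network has a spanning tree of trust edges, rooted at the leader and of depth $p$. Let $l\geq1\geq\sigma>0$ satisfy
\begin{equation}\label{eq:lsigma}
\theta_i+\sum_{j=1}^n\frac{|w_{ij}[y]|}{m_i(y)}\leq l,\qquad \frac{w_{ij(i)}[y]}{m_i(y)}\geq\sigma
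\end{equation}
for all $y$ and all followers $i$, where $j(i)$ is the parent of $i$. If $l^p-\sigma^p<1$, then every community satisfies (D), and exponential consensus is reached for every $h$.
\end{corollary}

\begin{IEEEproof}
Let $\tau_k=l^k-\sigma^k+k\varepsilon$, with $\varepsilon\in(0,1)$ so small that $0=\tau_0<\tau_1<\cdots<\tau_p\leq1$. Put $\xi_i=\tau_k$ if $i$ has depth $k$. For a follower $i$ of depth $k$,
\begin{align*}
\big[|\Phi(w[y])|\,\xi\big]_i&\leq(l-\sigma)+\sigma\tau_{k-1}\\
&\leq(l-\sigma)l^{k-1}+\sigma l^{k-1}-\sigma^k+(k-1)\varepsilon=\tau_k-\varepsilon\leq(1-\varepsilon)\xi_i .
\end{align*}
Restricting to a community only removes nonnegative terms from the left side.
\end{IEEEproof}

For reciprocal weights, Theorem~\ref{theorem:general} becomes exact. In the next statement, $\underline w_{ij}$ is the least trust allowed on a trust edge, and minus the greatest distrust allowed on a distrust edge. In the notation of \cite{Source}, these are the numbers $\underline\alpha$, $\underline\beta$, $-\overline\iota$ and $-\overline\kappa$.

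\begin{theorem}\label{theorem:exact}
Consider model (\ref{eq:model}) under Assumptions~\ref{assumption:1} and~\ref{assumption:2}.

(a) If the weight functions are continuous and reciprocal and $\rho(\Phi^\infty)<1$, then exponential consensus is reached for every $h$.

(b) Let $\underline w$ be a weight array with signs $a_{ij}$ and positive row sums, reciprocal with multipliers $\pi_i$. Let $\mathscr{W}$ consist of all choices of continuous weight functions that satisfy Assumption~\ref{assumption:1}, are reciprocal with these multipliers, and obey $w_{ij}(s)\geq\underline w_{ij}$ for all $s$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\rho(\Phi(\underline w))<1$;
\item[(ii)] every member of $\mathscr{W}$ yields exponential consensus for every $h$;
\item[(iii)] every member of $\mathscr{W}$ yields consensus under the synchronous schedule.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
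Rescale so that $\pi_i=1$. Then $\nu=0$ in every community.

(a) By Lemma~\ref{lemma:spectrum}, $\rho(\Phi^\infty)<1$ means that $S^\infty\succ0$ and $K^\infty\succ0$ in every community. Thus (S) holds for every $h$.

(b) Assume (i). By Lemma~\ref{lemma:spectrum}, $S(\underline w)\succ0$ and $K(\underline w)\succ0$ in every community. For a member of $\mathscr{W}$, the array $w^\infty-\underline w$ is nonnegative and is symmetric inside the communities. Lemma~\ref{lemma:monotone} gives $S^\infty\succeq S(\underline w)$ and $K^\infty\succeq K(\underline w)$. Hence $\rho(\Phi^\infty)<1$, and (a) gives (ii). Clearly (ii) implies (iii). Finally, the constant functions $w_{ij}\equiv\underline w_{ij}$ belong to $\mathscr{W}$, and their synchronous trajectories are $y[t]=\Phi(\underline w)^ty[0]$. So (iii) implies (i).
\end{IEEEproof}

The same proof applies to any subclass of $\mathscr{W}$ that contains the constant functions $\underline w$. In particular, upper bounds on trust and lower bounds on distrust have no effect on the criterion. The path comparison method of \cite{Diaconis} turns the criterion into a sufficient condition that can be read from the graph.

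\begin{corollary}\label{corollary:paths}
Let the weight functions be continuous, with $w_{ij}=w_{ji}$ and $\theta_id_i^+>d_i^-$ for all followers $i,j$. Regard all edges, including those of the leader, as undirected links. Suppose that the trust links connect all agents and have levels at least $\alpha$, and that the distrust levels are at most $\iota$. Join the ends of each distrust link by a path of at most $r$ trust links, and suppose that no trust link lies on more than $\chi$ of these paths. If $\chi r\iota<\alpha$, then exponential consensus is reached for every $h$.
\end{corollary}

\begin{IEEEproof}
Use Lemma~\ref{lemma:spectrum} with $C$ the set of all followers. Part (c) gives $K^\infty\succ0$. Set $\xi_n=0$. By the Cauchy--Schwarz inequality, the squared difference of $\xi$ across a distrust link is at most $r$ times the sum of the squared differences along its path. Hence
\[
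\xi^TS^\infty\xi\geq(\alpha-\chi r\iota)\sum_{\text{trust links }\{i,j\}}(\xi_i-\xi_j)^2>0\qquad(\xi\neq0).
\]
Thus $\rho(\Phi^\infty)<1$, and Theorem~\ref{theorem:exact}(a) applies.
\end{IEEEproof}

\section{Discussion on opinion divergence}\label{section:5}

The necessity in Theorem~\ref{theorem:exact} was proved with constant weights. One might hope that a particular nonlinear model, or a well-chosen schedule, tolerates more distrust. The next theorem gives conditions under which this is impossible.

\begin{theorem}\label{theorem:div}
Consider model (\ref{eq:model}) under Assumptions~\ref{assumption:1} and~\ref{assumption:2}, with continuous reciprocal weight functions.

(a) Suppose that, for some community $C$, the block $\Phi^\infty_C$ has an eigenvalue greater than $1$ and none less than or equal to $-1$. Then there is an initial state from which $\|y[t]\|\to\infty$ under every bounded schedule. In particular, this is so if $\rho(\Phi^\infty)>1$ and $\theta_id_i^+>d_i^-$ for all followers.

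(b) Suppose that, for some community $C$, the block $\Phi^\infty_C$ has a simple eigenvalue $\lambda$ with $|\lambda|>1$, and its other eigenvalues have smaller modulus. Extend the eigenvector $\xi$ by zero outside $C$, and suppose that $\xi_i\neq\xi_j$ for all $i\in C$ and $j\in\mathscr{N}_i$. Then some synchronous trajectory grows exponentially.
\end{theorem}

\begin{IEEEproof}
Rescale so that $\nu=0$. In both parts the followers outside $C$ start at the leader's opinion. The earlier communities then stay there, so $z[t]=0$ for all $t$.

(a) By Lemma~\ref{lemma:spectrum}, $\kappa=\lambda_{\min}(K^\infty)>0$ and there is $\xi$ with $\xi^TS^\infty\xi<0$. As $R\to\infty$ we have $\Psi_{ij}(Rs)/R^2\to\frac12w_{ij}^\infty s^2$, and hence $V_0(R\xi)/R^2\to\frac12\xi^TS^\infty\xi$. We may therefore choose $u[0]$ with $V_0(u[0])<0$. Under any $h$-bounded schedule, (\ref{eq:descent}) gives
\begin{equation}\label{eq:decrease}
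V_0(u[t+1])\leq V_0(u[t])-\frac{\kappa}{2}\|\Delta[t]\|^2 .
\end{equation}
Suppose that $\|u[t]\|$ does not tend to infinity. Then a subsequence $u[t_k]$ converges to some $u^*$. By (\ref{eq:decrease}), $V_0(u[t])$ decreases to $V_0(u^*)<0$, and $\Delta[t]\to0$. Each $i\in C$ is active at some time $t_k^i\in[t_k,t_k+h)$. We have $u[t_k^i]\to u^*$ and $|F_i(u[t_k^i],0)|\leq B\|\Delta[t_k^i]\|\to0$. By continuity, $F(u^*,0)=0$. But then (\ref{eq:sandwich}) and (\ref{eq:force}) give
\[
V_0(u^*)\geq\tfrac12(u^*)^TS(w[u^*,0])u^*=\tfrac12(u^*)^TF(u^*,0)=0,
\]
a contradiction. The last sentence of (a) follows from Lemma~\ref{lemma:spectrum}(b) and (c).

(b) Use the inner product defined by $M(w^\infty)$, with norm $\|\cdot\|_M$, for which $\Phi_C^\infty$ is self-adjoint. Normalize $\|\xi\|_M=1$ and write $u=r\xi+\zeta$ with $\zeta$ orthogonal to $\xi$. There is $\lambda'<|\lambda|$ such that $\|\Phi_C^\infty\zeta\|_M\leq\lambda'\|\zeta\|_M$ for all such $\zeta$. Choose $\delta>0$ so small that, on the cone $\|\zeta\|_M\leq\delta|r|$, all differences $|y_i-y_j|$ with $i\in C$ and $j\in\mathscr{N}_i$ are at least a fixed positive multiple of $|r|$. Then choose $\varepsilon>0$ with
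\[
|\lambda|-\varepsilon>1,\qquad \lambda'\delta+\varepsilon\leq\delta(|\lambda|-\varepsilon).
\]
On the cone, $\Phi_C(w[u,0])\to\Phi_C^\infty$ uniformly as $|r|\to\infty$. So for large $|r|$, the next state $r'\xi+\zeta'$ differs from $\Phi_C^\infty u$ by at most $\varepsilon|r|$ in this norm. Consequently $|r'|\geq(|\lambda|-\varepsilon)|r|$ and $\|\zeta'\|_M\leq(\lambda'\delta+\varepsilon)|r|\leq\delta|r'|$. A trajectory that starts at a large multiple of $\xi$ thus stays in the cone and grows exponentially.
\end{IEEEproof}

\section{Illustrative examples}\label{section:6}

The examples in this section are solved exactly. The first measures the gain over earlier conditions, and the others test the hypotheses of Theorem~\ref{theorem:exact}.

\subsection{The chain network}

Place $v_1,\ldots,v_n$ on a line, with $n\geq5$ and $\theta_i=1/2$. Each follower trusts the agents at distance one and distrusts those at distance two. All trust levels are given by one continuous nonincreasing function with limit $1$. All distrust levels are given by one positive continuous nondecreasing function with limit $\delta\in(0,1/2)$. The followers form one community, and $d_i^-\leq\delta d_i^+<\theta_id_i^+$.

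With $\xi_n=0$ and $e_k=(-1)^k(\xi_k-\xi_{k+1})$,
\[
\xi^TS^\infty\xi=\sum_{k=1}^{n-1}e_k^2-\delta\sum_{k=1}^{n-2}(e_k-e_{k+1})^2 .
\]
The last sum is the Laplacian form of a path with $n-1$ vertices, whose largest eigenvalue is $2+2\cos\frac{\pi}{n-1}$. Put
\[
\delta_n=\frac{1}{2+2\cos\frac{\pi}{n-1}}>\frac14 .
\]
For $\delta<\delta_n$, Theorem~\ref{theorem:exact} gives exponential consensus for every $h$. For $\delta>\delta_n$, Theorem~\ref{theorem:div} gives an initial state that diverges under every bounded schedule. The shapes of the two functions play no role.

In condition (\ref{eq:old}) we have $p=n-1$, $l\geq1+2\delta$ and $\sigma\leq1/2$. It therefore requires
\[
\delta<\frac{2^{-(n-1)h}}{2(n-1)h}.
\]
Sharper estimates for super-stochastic products cannot close the gap. Any contraction estimate for products of the matrices $|\Phi|$, uniform over the weights within the given bounds, implies $\rho(|\Phi^\infty|)<1$. The symmetric matrix $M(w^\infty)(I-|\Phi^\infty|)$ must then be positive definite. Its quadratic form is $\xi^TS^\infty\xi-4\delta\sum_{i=1}^{n-3}\xi_i\xi_{i+2}$, which at $\xi_i=n-i$ equals $(n-1)-4\delta\sum_{k=1}^{n-2}k^2$. Hence every such estimate requires
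\[
\delta<\frac{3}{2(n-2)(2n-3)} .
\]
For twelve agents and $h=3$, condition (\ref{eq:old}) requires $\delta<2\times10^{-12}$, and absolute-value estimates require $\delta<1/140$. The true threshold is $\delta_{12}\approx0.255$.

\subsection{The two-follower network}\label{section:6B}

Let $v_1$ trust the leader with constant level $1$, and let $v_2$ distrust the leader with constant level $\delta<1/2$. The two followers trust each other with levels at least $\underline w_{12}=\underline w_{21}=1$, and $\theta_1=\theta_2=\theta$. The eigenvalues of $\Phi(\underline w)$ are $\theta\pm(1-\theta)/\sqrt{2(1-\delta)}$, so $\rho(\Phi(\underline w))<1$. In each case below, one hypothesis of Theorem~\ref{theorem:exact}(b) is removed and consensus fails.

\emph{1) Without reciprocity.} Take $\theta=1/2$, $\delta=1/50$, $w_{12}\equiv100$ and $w_{21}\equiv1$. These weights obey the bounds, but they are not reciprocal with the multipliers of $\underline w$. The synchronous update matrix is
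\begin{equation}\label{eq:unstable}
\frac12\begin{bmatrix}1&100/101\\ 50/49&1\end{bmatrix},
\end{equation}
which has the eigenvalue $\frac12\big(1+\sqrt{5000/4949}\big)>1$.

\emph{2) Without monotonicity.} Take $\theta=0$, $\delta=1/3$ and $w_{12}(s)=w_{21}(s)=\max\{1,\,8-7|s-3|\}$. If $v_1$ and $v_2$ are active in turn, then $(y_1,y_2)$ has the periodic orbit
\[
(8,12)\to(6,12)\to(6,9)\to(8,9)\to(8,12).
\]

\emph{3) Without continuity.} Take $\theta=0$ and $\delta=1/3$, and let $w_{12}=w_{21}$ equal $2$ on $[0,1]$ and $1$ on $(1,\infty)$. Add a follower $v_3$ with $\theta_3=1/2$ who trusts only the leader, and let $v_2$ distrust $v_3$ instead of the leader. This only adds the eigenvalue $1/2$ to $\Phi(\underline w)$. Activate $\{v_1\}$ and $\{v_2,v_3\}$ in turn. For $0<\varepsilon\leq1$,
\[
\big(2+\tfrac43\varepsilon,\,3+\varepsilon,\,\varepsilon\big)\to\big(2+\tfrac23\varepsilon,\,3+\varepsilon,\,\varepsilon\big)\to\big(2+\tfrac23\varepsilon,\,3+\tfrac12\varepsilon,\,\tfrac12\varepsilon\big).
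\]
The last state is the first one with $\varepsilon$ halved. So $y[t]\to(2,3,0)\neq0$.

\begin{remark}\label{remark:products}
Take $\theta=1/2$, $\delta=1/50$ and $w_{12}(s)=w_{21}(s)=\max\{1,100-s\}$. Theorem~\ref{theorem:exact} gives consensus under every bounded schedule. Let $A_1$ be the one-step matrix when only $v_1$ is active and $y_1=y_2$, and let $A_2$ be the one-step matrix when only $v_2$ is active and $|y_1-y_2|\geq99$. Then $A_i$ is the identity with its $i$th row replaced by that of (\ref{eq:unstable}). We find $\det(I-A_2A_1)=\frac14(1-5000/4949)<0$, so $A_2A_1$ has an eigenvalue greater than $1$. Thus Theorem~\ref{theorem:exact} cannot be obtained by proving stability under arbitrary switching among the one-step matrices, whether by a common Lyapunov function or by the joint spectral radius.
\end{remark}

\begin{remark}\label{remark:sigma}
In case 1), the formulas printed in \cite[Theorem~3]{Source} give $l=50/49$, $\sigma=1/4$ and $p=2$. So (\ref{eq:old}) holds for $h=1$, although consensus fails. The cause is that the printed $\sigma$ has the lower trust bound in its denominator, where the upper bound is needed. Here the leader's coefficient in the update of $v_1$ is only $1/202$. The proof in \cite{Source} uses $\sigma$ as a lower bound for such coefficients, and (\ref{eq:lsigma}) adopts that reading.
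\end{remark}

\section{Conclusion}\label{section:7}

For continuous, monotone and reciprocal trust/distrust levels with positive limiting net weights, one constant matrix decides whether all models within given reciprocal bounds reach consensus under all bounded schedules. When self-confidence exceeds the limiting ratio of distrust to trust, each individual model reaches consensus if $\rho(\Phi^\infty)<1$ and has divergent trajectories if $\rho(\Phi^\infty)>1$. For networks that are not reciprocal, our condition is only sufficient. We have also left open the borderline $\rho(\Phi^\infty)=1$ for an individual nonlinear model, and the behavior under schedules that merely activate each follower infinitely often.

\end{document}
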